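\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\rank}{rank}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A local circular law for dependent rows]{A local circular law for conditionally isotropic rows with concentrated quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n\times n$ random matrices in which each row, conditionally on the preceding rows, is centered and isotropic and has concentrated quadratic forms, in the sense of a moment of order $p>8$. We prove the local circular law up to the spectral edge and down to the optimal scale $n^{-1/2}$, within a logarithmic factor. No independence, decay of correlations or density is assumed, either between the rows or inside a row. A local law with the same error holds for well-conditioned deterministic covariances that vary with the row, and after adding any deterministic matrix of polynomial norm.
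\end{abstract}

\maketitle

\section{Introduction and Main Results}

For an $n\times n$ matrix $X$ with eigenvalues $\lambda_1,\ldots,\lambda_n\in\C$, the empirical spectral distribution (ESD) is the probability measure
$$ \mu_X := \frac1n\sum_{i=1}^n\delta_{\lambda_i}. $$
Our main case is $X=A/\sqrt n$, where $A$ is a random matrix with dependent rows.

When the entries of $A$ are i.i.d.\ with mean zero and variance one, $\mu_{A/\sqrt n}$ converges to the circular law $\mu_\circ$, the uniform distribution on the unit disc \cite{Gi,Bai,TV}, and the ESD of $\frac1nAA^*$ converges to the Marchenko-Pastur law. The second statement needs very little independence. For independent rows it follows from the concentration of quadratic forms \cite{BZ}, and a quantitative form of this hypothesis gives local laws \cite{FMPW,MM}. It also holds under martingale-type conditions on the entries \cite{GT,A,MPP}. O'Rourke \cite{OR} allowed dependence both inside and between the rows. His condition {\bf C0} prescribes, approximately, some moments of order at most four of each row conditionally on all the other rows.

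It is natural to ask whether conditional moments of the rows also determine the eigenvalues of $A$ itself. The difficulty is that these eigenvalues are unstable. A single row of ordinary length, chosen as a function of the others, can move half of them to the origin (see Appendix \ref{app:row}). Instability is usually excluded by a lower bound on the least singular value, which relies on independence, on a density, or on the special form of the model. The circular law has been proved in this way for certain log-concave ensembles \cite{A,AC}, Markov matrices \cite{BCC}, sign matrices with given row sums \cite{NV}, exchangeable entries \cite{ACW}, and independent rows under geometric conditions \cite{CP}.

The local circular law describes the spectrum down to the eigenvalue spacing $n^{-1/2}$. For independent entries it was proved on the scales $n^{-1/2+\epsilon}$ by Bourgade, Yau and Yin \cite{BYY} in the bulk and by Yin \cite{Y} up to the edge. See \cite{AEK} for variance profiles and \cite{GNT} for logarithmic error terms. The closest result for dependent entries is that of Alt and Kr\"uger \cite{AK}. They assume decay of correlations and a bound on the least singular value, which they verify under a conditional density hypothesis.

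We prove the local law from conditional moments alone. It turns out to be enough to condition each row on the preceding ones. Below, $|x|$ is the Euclidean norm, $\|B\|$ is the spectral norm, and $\|B\|_2$ is the Hilbert-Schmidt norm.

\begin{definition}[Condition {\bf C1}]\label{def:C1}
Let $A$ be a real or complex $n\times N$ random matrix with rows $r_1,\ldots,r_n$. Put $\F_k:=\sigma(r_1,\ldots,r_k)$ and $\E_k:=\E[\,\cdot\,|\F_k]$. Given $p>2$ and $K\ge1$, we say that $A$ obeys condition {\bf C1}$(p,K)$ if the following hold almost surely for every $k$:
\begin{enumerate}[(i)]
\item $\E_{k-1}r_k=0$; \label{C1:mean}
\item the matrix $\Sigma_k:=\E_{k-1}r_k^*r_k$ is deterministic, and $I\le\Sigma_k\le KI$; \label{C1:cov}
\item for every $N\times N$ matrix $B$, \label{C1:qf}
$$ \E_{k-1}\big|r_kBr_k^*-\tr B\Sigma_k\big|^p\le K^p\|B\|_2^p. $$
\end{enumerate}
We call $A$ isotropic if $\Sigma_k=I$ for all $k$.
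\end{definition}

\begin{remark}
If \eqref{C1:mean}--\eqref{C1:qf} hold conditionally on all the other rows, as in \cite{OR}, then they hold as stated, by the tower property. We do not ask distant rows to be independent. On the other hand, {\bf C0} does not imply {\bf C1}, since we prescribe the first two moments exactly and require stronger concentration. Errors of size $o(1)$ in \eqref{C1:cov} cannot be allowed in Theorem \ref{thm:local}: multiplying $A$ by $1+\epsilon$ changes a linear statistic by an amount of order $\epsilon n$.
\end{remark}

\begin{example}\label{ex:mart}
Read the entries of $A$ row by row. Suppose that each entry, given the earlier ones, has mean zero, variance one, and $2p$-th absolute moment bounded by a constant. Then $A$ is isotropic and obeys {\bf C1} with $K=O(1)$. Indeed, if $r_k=(\zeta_j)$, then $r_kBr_k^*-\tr B$ is the sum of the martingale differences
$$ B_{jj}(|\zeta_j|^2-1)+\zeta_j\sum_{i<j}B_{ji}\bar\zeta_i+\bar\zeta_j\sum_{i<j}B_{ij}\zeta_i, $$
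and \eqref{C1:qf} follows from two applications of Burkholder's inequality.
\end{example}

\begin{example}\label{ex:rows}
The conditional law of $r_k$ may be any centered isotropic log-concave law on $\R^n$, depending arbitrarily on the past. Klartag's bound $O(\log n)$ on the Poincar\'e constant \cite{K} gives $K=O(\sqrt{\log n})$ for every fixed $p$. For even $p$, the conditional law may also be any law of $2p$-wise independent symmetric signs, with $K=O(1)$. Such a row can be supported on polynomially many points.
\end{example}

Fix $a\ge1$ and let $n\ge2$. We call the disc with center $z_0$ and radius $\rho$ \emph{admissible} if $|z_0|\le n^a$ and $n^{-a}\le\rho\le n^a$.

\begin{theorem}[Local circular law]\label{thm:local}
Let $s\ge1$ and $p>8s$. Let $A$ be an isotropic $n\times n$ matrix that obeys {\bf C1}$(p,K)$, and let $\lambda_i$ be the eigenvalues of $A/\sqrt n$. For every $f\in C^2(\C)$ supported in an admissible disc of radius $\rho$,
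$$ \Big\|\sum_{i=1}^nf(\lambda_i)-n\int f\,d\mu_\circ\Big\|_{L^s}\le CK^8(\log n)^2\,\rho^2\|\Delta f\|_\infty, $$
where $C$ depends only on $a,p,s$.
\end{theorem}

Take $f(z)=f_0((z-z_0)/\rho)$ with $f_0$ fixed and $|z_0|\le1$. Then $\rho^2\|\Delta f\|_\infty$ is a constant, while the natural size of the main term is $n\rho^2$. For bounded $K$ the circular law therefore holds on every scale $\rho\gg n^{-1/2}\log n$, including at the edge. If {\bf C1} holds for every $p$ with $K=n^{o(1)}$, then the error is at most $n^\epsilon$ with probability $1-O(n^{-D})$ for all $\epsilon,D>0$. This is the usual form of the local law.

Theorem \ref{thm:local} is a case of a more general statement. Consider
\begin{equation}\label{eq:model}
X=\frac1{\sqrt n}A\Gamma+M,
\end{equation}
where $A$ is $n\times N$, and $\Gamma$ and $M$ are deterministic matrices of sizes $N\times n$ and $n\times n$. We assume that
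\begin{equation}\label{eq:assume}
n-a\le N\le n,\qquad n^{-2a}I\le\Gamma\Gamma^*\le n^{2a}I,\qquad\|M\|\le n^a.
\end{equation}
Define
$$ Z(z):=\E|\det(X-z)|^2,\qquad \bar\mu:=\frac1{4\pi n}\Delta\log Z. $$
By Lemma \ref{lemma:Z} below, under {\bf C1} this is a probability measure that depends only on $M$, $\Gamma$ and the matrices $\Sigma_k$.

\begin{theorem}\label{thm:general}
Let $s\ge1$ and $p>8s$. Let $X$ be given by \eqref{eq:model}, where $A$ obeys {\bf C1}$(p,K)$ and \eqref{eq:assume} holds, and let $\lambda_i$ be its eigenvalues. For every $f\in C^2(\C)$ supported in an admissible disc of radius $\rho$,
$$ \Big\|\sum_{i=1}^nf(\lambda_i)-n\int f\,d\bar\mu\Big\|_{L^s}\le CK^8(\log n)^2\,\rho^2\|\Delta f\|_\infty, $$
where $C$ depends only on $a,p,s$.
\end{theorem}

In particular, up to this error, $X$ has the same linear statistics as the matrix with independent Gaussian rows of the same means and covariances. This is a local form, for dependent rows, of the universality principle of Tao and Vu \cite{TV}. No regularity of $\bar\mu$ is assumed.

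\begin{theorem}\label{thm:rate}
Let $A_n$ be isotropic $n\times n$ matrices that obey {\bf C1}$(p,K_n)$ for a fixed $p>2$.
\begin{enumerate}[(a)]
\item If $K_n=n^{o(1)}$, then $\mu_{A_n/\sqrt n}\to\mu_\circ$ weakly in probability. If in addition $p>8$, the convergence is almost sure.
\item If $p>8$, then, with the supremum taken over all discs $D$,
$$ \sup_D\big|\E\mu_{A_n/\sqrt n}(D)-\mu_\circ(D)\big|=O\Big(\frac{K_n^4\log n}{\sqrt n}\Big). $$
\end{enumerate}
\end{theorem}

\begin{remark}
For bounded $K_n$ the rate in (b) is optimal up to the logarithm, since the left side has order $n^{-1/2}$ for complex Gaussian entries \cite{GJ}. We are not aware of an earlier proof even of the global statement (a) for the martingale arrays of Example \ref{ex:mart}. We have not optimized the power of $K$ or the threshold $p>8$.
\end{remark}

\begin{example}
Let $n$ be even, and take $n$ independent rows, each uniform on the vectors in $\{\pm1\}^n$ with sum zero. This is the square version of the main example in \cite{OR}, and its global circular law is due to Nguyen and Vu \cite{NV}. The matrix equals $A\Gamma$, where $A$ is isotropic, $N=n-1$, and $\Gamma^*\Gamma$ is $\frac n{n-1}$ times a projection of rank $n-1$. The Hanson-Wright inequality of \cite{A2} covers sampling without replacement and gives $K=O(1)$ for every $p$. By \eqref{eq:Zformula} below,
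$$ Z(z)=|z|^2\int_0^\infty e^{-u}\Big(\frac u{n-1}+|z|^2\Big)^{n-1}du. $$
The integral is the function $Z$ of Theorem \ref{thm:local} in dimension $n-1$, and the factor $|z|^2$ accounts for one eigenvalue. Hence the conclusion of Theorem \ref{thm:local} holds for this model.
\end{example}

\begin{example}
Let $T$ be deterministic with $\|T\|,\|T^{-1}\|\le n^a$. The matrix $TA\Gamma/\sqrt n+M$ is similar to $A\Gamma T/\sqrt n+T^{-1}MT$, so Theorem \ref{thm:general} applies to it with $3a$ in place of $a$. This covers correlated rows that are moving averages of the rows of $A$, provided that the filter $T$ satisfies these bounds.
\end{example}

We now describe the proof. The conditional expectations of $|\det(X-z)|^2$ form a martingale, and we must show that it does not drop far below its initial value. After a few rows are set aside, the martingale can be written as a partition function over subsets of the rows not yet revealed. The mean of a harmonic number under the associated Gibbs measure lies between $0$ and $1+\log n$, and its decrease at each step controls the variance of that step. This bounds the total variance. For the rows set aside we use that $z$ is generic. If such a row is very close to the span of its predecessors at $z$, then it is also close at many nearby points. Approximate eigenvectors at distinct points are linearly independent, so the row satisfies many linear constraints, which \eqref{C1:qf} makes unlikely.

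Several ingredients have precedents. Exposing a determinant row by row is Girko's method of perpendiculars (see \cite{NV2}). The relation between $\log\E|\det(X-z)|^2$ and the density of eigenvalues is discussed by Fyodorov and Khoruzhenko \cite{FK}, and Han and Song \cite{HS} use second moments to find limiting spectra for inhomogeneous independent entries. Squared determinants are compared with their means in the study of permanent estimators \cite{RZ}. Bai and Hu \cite{BH} estimate small singular values after integration in $z$, for independent entries.

\section{Logarithmic Potential}

Throughout, $C$ denotes a constant that may change from line to line and depends only on the fixed exponents ($a,p,s$, and $b$ below). For row vectors $x_1,\ldots,x_j$ we write $\Gr(x_1,\ldots,x_j)$ for their Gram determinant, which is $1$ for the empty family. Adjoining a vector multiplies $\Gr$ by its squared distance from the span of the others.

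Since $\Delta\log|z|^2=4\pi\delta_0$, every compactly supported $f\in C^2(\C)$ satisfies
\begin{equation}\label{eq:girko}
\sum_{i=1}^nf(\lambda_i)-n\int f\,d\bar\mu=-\frac1{4\pi}\int\Delta f(z)\,g(z)\,d^2z,\qquad g(z):=\log\frac{Z(z)}{|\det(X-z)|^2}.
\end{equation}

\begin{lemma}\label{lemma:Z}
Let $X$ be given by \eqref{eq:model}, where $A$ obeys {\bf C1} and $N\le n$. Then $Z$ is finite and depends only on $M,\Gamma,\Sigma_1,\ldots,\Sigma_n$, and $\bar\mu$ is a probability measure. If $A$ is isotropic, then
\begin{equation}\label{eq:Zformula}
Z(z)=\int_0^\infty e^{-u}\phi_z(u)\,du,\qquad\phi_z(u):=\det\Big(\frac un\Gamma^*\Gamma+(M-z)^*(M-z)\Big),
\end{equation}
and
\begin{equation}\label{eq:Zmax}
\max_{u\ge0}e^{-u}\phi_z(u)\le Z(z)\le e(n+1)\sqrt n\,\max_{u\ge0}e^{-u}\phi_z(u).
\end{equation}
\end{lemma}

\begin{proof}
The squared modulus of a determinant is a Hermitian form in each row. We may therefore replace $r_n,r_{n-1},\ldots,r_1$, in this order, by independent Gaussian vectors with the same covariances, without changing $Z$. Next, $Z$ is the squared norm of a polynomial with values in a Hilbert space, so $\log Z$ is subharmonic. Since $Z(z)/|z|^{2n}\to1$ at infinity, $\bar\mu$ has mass one.

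Let $A$ be a standard Gaussian $n\times n$ matrix, and let $V$ be deterministic with rows $v_j$. Expand $\det(A+V)$ according to the set $Q$ of rows taken from $A$. The terms are orthogonal, whence
$$ \E|\det(A+V)|^2=\sum_Q|Q|!\,\Gr(v_j:j\notin Q)=\int_0^\infty e^{-u}\det(u+V^*V)\,du. $$
Taking $V=\sqrt n(M-z)\Gamma^{-1}$ gives \eqref{eq:Zformula} for square invertible $\Gamma$. The general case follows by continuity, after padding $\Gamma$ with zero rows.

Finally, $\phi_z(u)=\sum_{j\le n}c_ju^j$ with $c_j\ge0$. The lower bound in \eqref{eq:Zmax} holds because $\phi_z$ is nondecreasing. The upper bound follows from $Z=\sum c_jj!$ and Stirling's formula, which gives $c_jj!\le e\sqrt n\,e^{-j}\phi_z(j)$.
\end{proof}

For isotropic $A$ with $\Gamma=I$ and $M=0$, \eqref{eq:Zmax} says that, uniformly in $z$,
\begin{equation}\label{eq:circ}
\log Z(z)=nU(z)+O(\log n),\qquad U(z):=\begin{cases}|z|^2-1,&|z|\le1,\\ \log|z|^2,&|z|>1.\end{cases}
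\end{equation}
Note that $\frac1{4\pi}\Delta U=\mu_\circ$.

We will use the following three known results.

\begin{lemma}[Burkholder and Rosenthal {\cite[Theorems 2.10 and 2.12]{HH}}]\label{lemma:BR}
If $(d_k)$ are real martingale differences and $p\ge2$, then
$$ \E\Big|\sum d_k\Big|^p+\E\Big(\sum d_k^2\Big)^{p/2}\le C_p\,\E\Big(\sum\E_{k-1}d_k^2\Big)^{p/2}+C_p\sum\E|d_k|^p. $$
\end{lemma}

\begin{lemma}[Brascamp and Lieb {\cite[Theorem 4.1]{BL}}]\label{lemma:BL}
If $u$ has density $e^{-\Phi}$ on an interval, where $\Phi$ is $C^2$ and $\Phi''>0$, then $\var F(u)\le\E[F'(u)^2/\Phi''(u)]$ for every $C^1$ function $F$ with $\E F(u)^2<\infty$.
\end{lemma}

\begin{lemma}[Marcus, Spielman and Srivastava {\cite[Section 4]{MSS}}]\label{lemma:MSS}
If $x_1,\ldots,x_j$ are independent, finitely supported random row vectors, then the polynomial $u\mapsto\E\det(u+\sum_ix_i^*x_i)$ has only real roots.
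\end{lemma}

\section{Proof of Theorems \ref{thm:local}, \ref{thm:general} and \ref{thm:rate}}

From now on $z$ is uniformly distributed on an admissible disc and is independent of $A$, and we write $g=g(z)$. All three theorems follow from the next lemma.

\begin{lemma}\label{lemma:tail}
Let $p>2$ and $b\ge1$. Suppose that $A$ obeys {\bf C1}$(p,K)$ and that \eqref{eq:assume} holds. There is $C_0=C_0(a,b,p)$ such that, for all integers $1\le m<n$,
$$ \Prob\big(g>C_0m^2\log n\big)\le CK^p\big(m^{-p/4}+m^{1-p/2}\log n\big)+Cn^{-b}. $$
\end{lemma}

We postpone the proof to Section \ref{sec:tail} and record two simple bounds. Markov's inequality gives $\Prob(g<-t)\le e^{-t}$, so all moments of the negative part $g^-$ are bounded. If $K\le n$, Hadamard's inequality gives $Z(z)\le n^{Cn}$. Moreover, the negative part of $\log|z-\lambda|$ has $L^t$ norm at most $C_t\log n$, uniformly in $\lambda\in\C$. Hence
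\begin{equation}\label{eq:crude}
\|g^+\|_{L^t}\le C_t\,n\log n\qquad(t\ge1).
\end{equation}
If $K>n$, the same argument gives $\|g\|_{L^s}\le Cn\log K$, which already implies \eqref{eq:gmoment} below. So we assume $K\le n$.

Let $p>8s$, put $G:=g^+/(C_0\log n)$ and $m_0:=K^4(\log n)^{4/p}$, and take $b=2s$. Since $p>8$, Lemma \ref{lemma:tail} gives $\Prob(G>m^2)\le C(m_0/m)^{p/4}+Cn^{-2s}$. Therefore
$$ \E G^s\le1+C\sum_{m<n}m^{2s-1}\Prob(G>m^2)+n^{-2s}\E G^{2s}\le Cm_0^{2s}. $$
Here we bounded the probability by $1$ for $m\le m_0$, and used $p/4>2s$ and \eqref{eq:crude}. It follows that
\begin{equation}\label{eq:gmoment}
\|g\|_{L^s}\le CK^8(\log n)^2.
\end{equation}
Theorem \ref{thm:general} follows from \eqref{eq:girko}, \eqref{eq:gmoment} and Jensen's inequality. Theorem \ref{thm:local} then follows from \eqref{eq:circ}.

For Theorem \ref{thm:rate}(a), take $m=\lfloor n^{1/3}\rfloor$ in Lemma \ref{lemma:tail}. Then $g\le Cn^{2/3}\log n$ outside an event of probability $O(n^{-c})$, for some $c=c(p)>0$. By \eqref{eq:crude} and the Cauchy-Schwarz inequality, $\E|g|=o(n)$. Now \eqref{eq:girko} and \eqref{eq:circ} give convergence in probability. If $p>8$, apply Theorem \ref{thm:local} with $1<s<p/8$. For fixed $f$, a deviation of size $\epsilon n$ has probability at most $n^{-s+o(1)}$, and the Borel-Cantelli lemma applies.

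For Theorem \ref{thm:rate}(b), put $\delta:=K_n^4n^{-1/2}\log n$; we may assume $\delta\le1$. Fix a smooth $0\le\chi\le1$ that equals $1$ on the unit disc and vanishes for $|z|\ge2$. By Theorem \ref{thm:local}, $\E\int(1-\chi)\,d\mu_{A_n/\sqrt n}\le C\delta^2$. Given a disc $D$, smoothing on the scale $\delta$ produces functions $f_-\le\chi1_D\le f_+$ supported in $|z|\le2$ with $\int(f_+-f_-)\,d\mu_\circ\le C\delta$. Their Laplacians are $O(\delta^{-2})$ on a union of $O(\delta^{-1})$ discs of radius $\delta$, and are $O(1)$ elsewhere. Apply \eqref{eq:gmoment} with $s=1$ on each of these discs and on $|z|\le2$. By \eqref{eq:girko} and \eqref{eq:circ},
$$ \Big|\E\int f_\pm\,d\mu_{A_n/\sqrt n}-\int f_\pm\,d\mu_\circ\Big|\le\frac{CK_n^8(\log n)^2}{n\delta}=C\delta. $$
This proves (b).

\section{Proof of Lemma \ref{lemma:tail}}\label{sec:tail}

We treat the first $n-m$ rows and the last $m$ rows separately. The following two lemmas are proved in Sections \ref{sec:rect} and \ref{sec:dist}. In the first there is no restriction on the size of $V$.

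\begin{lemma}\label{lemma:rect}
Let $\ell,m\ge1$ with $\ell+m\le n$, and put $L:=1+\log n$. Let $Y=A+V$ be an $\ell\times(\ell+m)$ matrix, where $A$ obeys {\bf C1}$(p,K)$ and $V$ is deterministic. Then
\begin{equation}\label{eq:rect}
\Prob\big(\det YY^*<e^{-\sqrt mL}\,\E\det YY^*\big)\le CK^p\big(m^{-p/4}+m^{1-p/2}L\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lemma:dist}
In the setting of Lemma \ref{lemma:tail}, let $D_k$ be the distance from the $k$-th row of $X-z$ to the span of the preceding rows. There is $C_1=C_1(a,b)$ such that, for all integers $1\le k,d\le n$,
$$ \Prob\big(D_k\le n^{-C_1d}\big)\le CK^pd^{-p/2}+Cn^{-b}. $$
\end{lemma}

We may assume that $m\ge2a$ and $K\le n$, since otherwise Lemma \ref{lemma:tail} is trivial. Extend $\Gamma$ to an $n\times n$ matrix $\tilde\Gamma$ by appending orthonormal rows orthogonal to its row space. Then $\|\tilde\Gamma\|,\|\tilde\Gamma^{-1}\|\le n^a$, and
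$$ \tilde Y:=\sqrt n\,(X-z)\tilde\Gamma^{-1}=[A\ \ 0]+V,\qquad V:=\sqrt n\,(M-z)\tilde\Gamma^{-1}. $$
Fix $z$ for the moment, and let $Y$ consist of the first $\ell:=n-m$ rows of $\tilde Y$. The distance from row $k$ of $\tilde Y$ to the span of the preceding rows is at least $n^{-a}D_k$. It is at most the length of that row, whose conditional second moment is at most $n^C$. Therefore
\begin{equation}\label{eq:split}
e^{-g(z)}=\frac{|\det\tilde Y|^2}{\E|\det\tilde Y|^2}\ge n^{-Cm}\,\frac{\det YY^*}{\E\det YY^*}\prod_{k>\ell}D_k^2.
\end{equation}

We claim that
\begin{equation}\label{eq:claim}
\det YY^*\ge2^{-a}e^{-\sqrt mL}\,\E\det YY^*
\end{equation}
outside an event whose probability is bounded as in \eqref{eq:rect}. If $N=n$, this follows from Lemma \ref{lemma:rect}. Otherwise the last $n-N\le a$ columns of $Y$ are deterministic. By the Cauchy-Binet formula, $\det YY^*=\sum_JS_J$, where $S_J$ is the sum of the squared moduli of the maximal minors that use exactly the set $J$ of deterministic columns. Choose $J$ with $\E S_J\ge2^{-a}\E\det YY^*$.

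Form $Y_t$ from the first $N$ columns of $Y$ and the columns in $J$, multiplying the latter by $t$ and then adding independent random signs to their entries. The centered part of $Y_t$ obeys {\bf C1}$(p,CK)$; the cross terms in a quadratic form are bounded by \eqref{eq:linear} below. The number of columns of $Y_t$ exceeds $\ell$ by an amount in $[m/2,m]$. As $t\to\infty$, we have $t^{-2|J|}\det Y_tY_t^*\to S_J$ almost surely and in $L^1$. Applying Lemma \ref{lemma:rect} to $Y_t$ and using Fatou's lemma, we obtain the bound \eqref{eq:rect} for $\Prob(S_J<e^{-\sqrt mL}\E S_J)$. This proves the claim.

Now let $z$ be random again. Apply Lemma \ref{lemma:dist}, with $d=m$ and with $b+1$ in place of $b$, to each of the last $m$ rows. We find that $\prod_{k>\ell}D_k^2\ge n^{-Cm^2}$ with probability at least $1-CK^pm^{1-p/2}-Cn^{-b}$. Together with \eqref{eq:split} and \eqref{eq:claim}, this proves Lemma \ref{lemma:tail}.

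\section{Proof of Lemma \ref{lemma:rect}}\label{sec:rect}

By passing to regular conditional distributions, we may use condition \eqref{C1:qf} for $\F_{k-1}$-measurable matrices $B$. The choice $B=xx^*$ gives, for $\F_{k-1}$-measurable column vectors $x$,
\begin{equation}\label{eq:linear}
\big(\E_{k-1}|r_kx|^p\big)^{1/p}\le\sqrt{2K}\,|x|.
\end{equation}

\subsection*{The martingale}
Write the rows of $Y$ as $y_k=r_k+v_k$. Let $\tilde v_j:=v_j+\varepsilon_j(\Sigma_j-I)^{1/2}$, where the entries of the vectors $\varepsilon_j$ are independent symmetric signs, independent of $A$. Let $\E'$ denote the expectation over these signs only. In the isotropic case $\tilde v_j=v_j$, and $\E'$ can be ignored.

For $0\le k\le\ell$ and $Q\subset\{k+1,\ldots,\ell\}$, put $q(Q):=m+|Q|$ and
$$ Z_k(Q):=\frac{q(Q)!}{m!}\,\E'\Gr\big(y_1,\ldots,y_k,\ \tilde v_j:j>k,\ j\notin Q\big),\qquad Z_k:=\sum_QZ_k(Q). $$
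Then $Z_0$ is deterministic and positive, and $Z_\ell=\det YY^*$.

Fix $k\ge1$ and $Q\subset\{k+1,\ldots,\ell\}$. Consider the $\ell-1-|Q|$ vectors $y_1,\ldots,y_{k-1}$ and $\tilde v_j$, where $j>k$ and $j\notin Q$. Let $\gamma_Q$ be their Gram determinant multiplied by $q(Q)!/m!$, and let $P_Q$ be the projection onto their orthogonal complement. If $\gamma_Q\ne0$, then $P_Q$ has rank $q(Q)+1$. Hence
\begin{align}
Z_k(Q)&=\E'\big[\gamma_Q|y_kP_Q|^2\big],\label{eq:Z1}\\
Z_{k-1}(Q\cup\{k\})&=(q(Q)+1)\,\E'\gamma_Q=\E'[\gamma_Q\tr P_Q],\label{eq:Z2}\\
Z_{k-1}(Q)&=\E'\big[\gamma_Q\big(|v_kP_Q|^2+\tr P_Q(\Sigma_k-I)\big)\big].\label{eq:Z3}
\end{align}
Conditions \eqref{C1:mean} and \eqref{C1:cov} now give
\begin{equation}\label{eq:mart}
\E_{k-1}Z_k(Q)=Z_{k-1}(Q)+Z_{k-1}(Q\cup\{k\}).
\end{equation}
Thus $(Z_k)$ is a martingale, and $Z_0=\E\det YY^*$.

\subsection*{A concentrated observable}
When $Z_k>0$, let $\nu_k(Q):=Z_k(Q)/Z_k$. This is a probability measure on the subsets of $\{k+1,\ldots,\ell\}$. Define
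$$ H(Q):=\sum_{i=1}^{q(Q)}\frac1i,\qquad h_k:=\sum_QH(Q)\nu_k(Q)\in[0,L]. $$
We claim that, whatever the values of $y_1,\ldots,y_k$,
\begin{equation}\label{eq:varH}
\var_{\nu_k}H\le\frac1m.
\end{equation}

Sample $Q$ from $\nu_k$, and then sample $u>0$ with density $u^{q(Q)}e^{-u}/q(Q)!$. The conditional mean of $\log u$ is $H(Q)$ minus Euler's constant, so $\var_{\nu_k}H\le\var\log u$. For $j>k$, let $x_j$ be the component of $\tilde v_j$ orthogonal to $y_1,\ldots,y_k$, and let $\mathcal G$ be the Gram matrix of the $x_j$. The marginal density of $u$ is proportional to
$$ u^me^{-u}\sum_Qu^{|Q|}\,\E'\Gr(x_j:j\notin Q)=u^me^{-u}\,\E'\det(u+\mathcal G). $$
The polynomial $\E'\det(u+\mathcal G)$ has nonnegative coefficients, and it differs from $\E'\det(u+\sum x_j^*x_j)$ by a power of $u$. By Lemma \ref{lemma:MSS} it equals $\prod_i(u+t_i)$ with all $t_i\ge0$. So the density is $e^{-\Phi}$ with $\Phi''(u)\ge m/u^2$. Lemma \ref{lemma:BL} gives $\var\log u\le1/m$, which proves \eqref{eq:varH}.

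\subsection*{One step}
Suppose that $Z_{k-1}>0$. In this subsection, sums run over $Q\subset\{k+1,\ldots,\ell\}$. Let
$$ \hat\nu(Q):=\nu_{k-1}(Q)+\nu_{k-1}(Q\cup\{k\}), $$
which is the image of $\nu_{k-1}$ under deletion of $k$. By \eqref{eq:Z2},
\begin{equation}\label{eq:w}
w_k:=\frac1{Z_{k-1}}\sum_Q\E'\gamma_Q=\sum_Q\frac{\nu_{k-1}(Q\cup\{k\})}{q(Q)+1}\le\frac1m.
\end{equation}
Since $H(Q\cup\{k\})-H(Q)=1/(q(Q)+1)\le1/m$, we deduce from \eqref{eq:w} and \eqref{eq:varH} that
\begin{equation}\label{eq:hat}
\sum_QH(Q)\hat\nu(Q)=h_{k-1}-w_k,\qquad\var_{\hat\nu}H\le\frac4m.
\end{equation}

For a real $\F_{k-1}$-measurable function $\theta(Q)$, put
$$ S(\theta):=\sum_Q\theta(Q)\Big(\frac{Z_k(Q)}{Z_{k-1}}-\hat\nu(Q)\Big),\qquad B:=\frac1{Z_{k-1}}\sum_Q\theta(Q)\,\E'[\gamma_QP_Q]. $$
By \eqref{eq:Z1} and \eqref{eq:mart},
$$ S(\theta)=r_kBr_k^*-\tr B\Sigma_k+2\Re(r_kBv_k^*). $$
Let $\|\theta\|$ be the norm in $L^2(\hat\nu)$. The Cauchy-Schwarz inequality and \eqref{eq:Z2} give
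$$ \|B\|_2\le\frac1{Z_{k-1}}\sum_Q|\theta(Q)|\,\E'\big[\gamma_Q\sqrt{\tr P_Q}\big]\le\sqrt{w_k}\,\|\theta\|. $$
In the same way, \eqref{eq:Z3} and $\Sigma_k\ge I$ give
$$ |Bv_k^*|\le\frac1{Z_{k-1}}\sum_Q|\theta(Q)|\,\E'\big[\gamma_Q|v_kP_Q|\big]\le\sqrt{w_k}\,\|\theta\|. $$
By condition {\bf C1} and \eqref{eq:linear}, we conclude that
\begin{equation}\label{eq:S}
\E_{k-1}S(\theta)=0,\qquad\big(\E_{k-1}|S(\theta)|^p\big)^{1/p}\le4K\sqrt{w_k}\,\|\theta\|.
\end{equation}

We use two choices of $\theta$, and set
$$ \alpha_k:=S(1),\qquad\beta_k:=\sqrt m\,S(H-h_{k-1}+w_k). $$
By \eqref{eq:hat} and \eqref{eq:S}, both variables are conditionally centered, and their conditional $L^p$ norms are at most $8K\sqrt{w_k}$. From the definition of $S$ and \eqref{eq:hat},
\begin{equation}\label{eq:step}
\frac{Z_k}{Z_{k-1}}=1+\alpha_k,\qquad h_k-h_{k-1}=-w_k+\frac{\beta_k}{\sqrt m\,(1+\alpha_k)},
\end{equation}
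where the second identity requires $Z_k>0$. Thus the quantity $w_k$, which bounds the variance of the step, is also the main part of the decrease of $h_k$.

\subsection*{Summing the steps}
Let $\tau$ be the first $k$ at which $|\alpha_k|>1/2$ or $w_1+\cdots+w_k>3L$, and put $\tau=\ell$ if there is no such $k$. Then $Z_{k-1}>0$ for $k\le\tau$, and $\sum_{k\le\tau}w_k\le4L$. All sums below run over $k\le\tau$.

Apply Lemma \ref{lemma:BR} to the stopped sequences. Each of the four variables
\begin{equation}\label{eq:four}
\Big|\sum\alpha_k\Big|,\qquad\Big(\sum\alpha_k^2\Big)^{1/2},\qquad\Big|\sum\beta_k\Big|,\qquad\Big(\sum\beta_k^2\Big)^{1/2}
\end{equation}
has $L^p$ norm at most $CK\sqrt L$. So, outside an event of probability $CK^pm^{-p/4}$, all four are at most $\frac12m^{1/4}\sqrt L$. Also, by \eqref{eq:w},
$$ \Prob\Big(\max_{k\le\tau}|\alpha_k|>\frac12\Big)\le(16K)^p\,\E\sum w_k^{p/2}\le CK^pm^{1-p/2}L. $$
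Suppose that neither exceptional event occurs. Summing the second identity in \eqref{eq:step} gives
$$ \sum w_k\le h_0-h_\tau+\frac1{\sqrt m}\Big(\Big|\sum\beta_k\Big|+2\sum|\alpha_k\beta_k|\Big)\le L+\frac L2+\frac L2<3L. $$
Hence neither stopping condition is met, and $\tau=\ell$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the bounds on \eqref{eq:four} yield
$$ \log\frac{Z_\ell}{Z_0}\ge\sum\alpha_k-\sum\alpha_k^2\ge-\sqrt m\,L. $$
This proves Lemma \ref{lemma:rect}.

\section{Proof of Lemma \ref{lemma:dist}}\label{sec:dist}

We may assume that $d\ge2a+4$ and $K\le n$. Since $\E\|A\|_2^2\le n^3$, we have $\|X\|\le n^C$ outside an event of probability $n^{-b}$.

Let $T$ be the upper left $k\times k$ block of $X$. For $\zeta\in\C$, choose a unit vector $\varphi(\zeta)\in\C^k$ annihilated by the first $k-1$ rows of $T-\zeta$, as a measurable function of those rows. Put
$$ \delta(\zeta):=|(T-\zeta)\varphi(\zeta)|. $$
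Let $F_1(\zeta):=|\det(T-\zeta)|^2$, and let $F_2(\zeta)$ be the Gram determinant of the first $k-1$ rows of $T-\zeta$. If $F_2(\zeta)\ne0$, then $\delta(\zeta)^2=F_1(\zeta)/F_2(\zeta)$ is the squared distance from the last row of $T-\zeta$ to the span of the others. Deleting coordinates does not increase distances, so $\delta(z)\le D_k$ when $F_2(z)\ne0$.

\subsection*{Smallness persists at nearby points}
Put $\eta:=n^{-a-b-1}$, $\epsilon:=\eta/(8n^2)$, and $z_j:=z+j\epsilon$ for $1\le j\le d$. Given $A$ and $\Im z$, the functions $F_1$ and $F_2$ are monic polynomials in $\Re z$, with at most $4n$ complex roots in total. The disc has radius at least $n^{-a}$. Hence, outside an event of probability $Cn^{1+a}\eta=Cn^{-b}$, the number $\Re z$ is at distance at least $\eta$ from all these roots. In that case, replacing $z$ by $z_j$ multiplies the modulus of each linear factor by a number in $[1-\frac1{8n},1+\frac1{8n}]$, and so $\delta(z_j)\le2\delta(z)$.

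Let $\mathcal E$ be the event that $D_k\le n^{-C_1d}$ and that neither of the two exceptional events occurs. Write $\varphi_j:=\varphi(z_j)$. On $\mathcal E$,
\begin{equation}\label{eq:approx}
|(T-z_j)\varphi_j|\le\vartheta:=2n^{-C_1d},\qquad1\le j\le d.
\end{equation}

\subsection*{The approximate eigenvectors are independent}
Work on $\mathcal E$, and let $\Lambda=n^C\ge1$ bound all the norms $\|T-z_j\|$. Put $\psi_i(\zeta):=\prod_{j\ne i}(\zeta-z_j)$. Then $\psi_i(z_j)=0$ for $j\ne i$, and $|\psi_i(z_i)|\ge\epsilon^d$. Replacing $T$ by $z_j$ in one factor at a time and using \eqref{eq:approx}, we get
$$ |\psi_i(T)\varphi_j-\psi_i(z_j)\varphi_j|\le d\Lambda^d\vartheta. $$
Let $c\in\C^d$, and choose $i$ with $|c_i|$ maximal. Applying $\psi_i(T)$ to $\sum_jc_j\varphi_j$ gives
$$ \Lambda^d\Big|\sum_jc_j\varphi_j\Big|\ge|c_i|\big(\epsilon^d-d^2\Lambda^d\vartheta\big)\ge\frac{\epsilon^d}{2\sqrt d}\,|c|, $$
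provided that $C_1$ is large enough. Let $W$ be the $n\times d$ matrix whose columns are the $\varphi_j$, padded with zeros. We have shown that $|Wc|\ge n^{-C_2d}|c|$ on $\mathcal E$, where $C_2$ does not depend on $C_1$. The kernel of $\Gamma$ has dimension at most $a$. Therefore, on $\mathcal E$, the matrix $R:=\Gamma W$ has at least $d-a$ singular values that are at least $\sigma:=n^{-a-C_2d}$.

\subsection*{The constraints on the row}
Fix $z$. The matrices $W$ and $R$ are defined on the whole probability space and are $\F_{k-1}$-measurable. The same holds for the following objects:
\begin{itemize}
\item the row vector $x$ with entries $x_j=\sqrt n\,\big(z_jW_{kj}-(MW)_{kj}\big)$;
\item the projection $\Pi$ onto the span of the left singular vectors of $R$ with singular values at least $\sigma$;
\item a matrix $R'$ with $RR'=\Pi$ and $\|R'\|\le1/\sigma$;
\item a projection $\Pi'\le\Pi$ with $xR'\Pi'=0$ and $\rank\Pi'\ge\rank\Pi-1$.
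\end{itemize}
On $\mathcal E$, the $k$-th coordinates in \eqref{eq:approx} give $|r_kR-x|\le\sqrt{nd}\,\vartheta$. Hence, for $C_1$ large enough,
$$ |r_k\Pi'|=|(r_kR-x)R'\Pi'|\le n\vartheta/\sigma\le1. $$
Also $d':=\rank\Pi'\ge d-a-1\ge d/2\ge2$ on $\mathcal E$. On the other hand, $\tr\Pi'\Sigma_k\ge d'$ and $\|\Pi'\|_2=\sqrt{d'}$. So, on the $\F_{k-1}$-measurable event $\{d'\ge d/2\}$, condition \eqref{C1:qf} gives
$$ \Prob\big(|r_k\Pi'|\le1\,\big|\,\F_{k-1}\big)\le\Big(\frac{K\sqrt{d'}}{d'/2}\Big)^p\le CK^pd^{-p/2}. $$
Integrating over the first $k-1$ rows and over $z$, we obtain $\Prob(\mathcal E)\le CK^pd^{-p/2}$. This proves Lemma \ref{lemma:dist}.

\appendix
\section{The Effect of a Single Row}\label{app:row}

The Marchenko-Pastur law is unaffected by any change of $o(n)$ rows. In contrast, condition {\bf C1} cannot be dropped from Theorem \ref{thm:rate} for even one row. The construction below is a quantitative case of pole placement in linear control theory.

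\begin{lemma}
Let $r_1,\ldots,r_{n-1}$ be independent standard Gaussian vectors in $\R^n$. There is a row $r_n$, depending on them, such that with probability $1-o(1)$ we have $|r_n|\le6\sqrt n$ and zero is an eigenvalue of $A$ of algebraic multiplicity at least $\lfloor n/2\rfloor$.
\end{lemma}

\begin{proof}
Let $G$ be the matrix of the first $n-1$ rows, which is almost surely surjective, and let $J:\R^n\to\R^{n-1}$ delete the last coordinate. Define increasing subspaces by $W_0=\{0\}$ and $W_{j+1}=G^{-1}(JW_j)$.

We show by induction on $j\le n/2$ that $W_j$ is a uniformly distributed subspace of dimension $j$, and that, given $W_1,\ldots,W_j$, the law of $G$ is invariant under $G\mapsto GO$ for orthogonal $O$ fixing $W_j$ pointwise. Assume this for $j$. Almost surely $e_n\notin W_j$, so $\dim W_{j+1}=j+1$. The map $G\mapsto GO$ sends $W_{j+1}$ to $O^{-1}W_{j+1}$. Hence $W_{j+1}$ is conditionally uniform among the subspaces of its dimension that contain $W_j$, and conditioning on it preserves the invariance under those $O$ that fix it pointwise.

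Let $W=W_{\lfloor n/2\rfloor}$, and let $P$ be the projection onto $W$. With probability $1-o(1)$, we have $\|G\|\le3\sqrt n$ and $|Pe_n|^2\le3/4$. Then $|Jw|\ge|w|/2$ on $W$, so the equation $JTw=Gw$ defines a map $T:W\to W$ with $\|T\|\le6\sqrt n$. It is nilpotent, since $TW_{j+1}\subset W_j$. With $r_n:=e_n^{\mathrm T}TP$ we have $Aw=Tw$ for all $w\in W$, and the lemma follows.
\end{proof}

\end{document}
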